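# Two subsystems or arbitrarily many: contractive walks on symmetric switching graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time switched linear system on $\mathbb R^d$ with invertible subsystems can be stabilized by repeating a *contractive* closed walk on its switching graph, that is, one along which the growth and jump factors of quadratic Lyapunov-like functions have product less than one. We ask how many subsystems are needed when such a walk exists and every admissible switch can be reversed. Firstly, if a subsystem may be held for $m\geq d/2$ steps, then two subsystems suffice, with no loss in the certified rate. If holding times are limited to $m<d/2$, then no bounded number suffices. Secondly, for $d=2$ and symmetric graphs, we give a closed formula for the best rate over all walks and all quadratic Lyapunov-like functions. Thirdly, deciding whether some choice of these functions yields a contractive walk is strongly NP-hard on general digraphs for $d=2$, and on complete loopless digraphs for each fixed $d\geq3$.

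## 1 Introduction

A *switched system* is governed at each time by one member of a finite family of systems, chosen by a *switching signal* [12]. Often the designer chooses the signal, but may use only certain switches and may not keep one subsystem active indefinitely. Stabilization is then nontrivial even if every subsystem is stable.

Kundu and Chatterjee [8] approached this problem by attaching a quadratic Lyapunov-like function to each subsystem. The growth factors of these functions weight the vertices of the switching graph, and their jump factors weight the edges. Repeating a closed walk of negative logarithmic weight stabilizes the system. Kundu, Balachandran and Chatterjee [9] showed that the walk can be taken to be a cycle, so its length is at most the size of the family. Weighted cycles are also used to compute dwell times [5].

The weights depend on the Lyapunov-like functions. The *co-design* problem of choosing the functions together with the walk is raised in [9, Remark 6] and [7, §5], where it is described as numerically difficult. The latter article records only a partial solution, a search over finitely many parameter values taken from [10]. Related stabilizability problems are NP-hard when the dimension is part of the input [15, 6].

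Our starting point is a coincidence in the numerical example of [8], which is planar and allows every switch in both directions. The jump factors tabulated there satisfy
$$\mu_{12}\mu_{23}\mu_{31}\approx2.400\approx\mu_{13}\mu_{32}\mu_{21},$$
although all six are different. Thus the triangle costs the same in both directions, and it cannot do better than going back and forth along its best edge. This suggests a question that does not seem to have been asked:

*If all switches are reversible and a contractive walk exists, how many subsystems does a stabilizing signal need?*

Our contributions, all for invertible subsystems, are the following.

- We answer the question in terms of the dimension $d$ and the longest permitted holding time $m$.
  - If $2m\geq d$, two subsystems always suffice.
  - If $2m<d$, there is no bound. This is a statement about the dynamics: in our examples, every permitted signal that uses too few subsystems produces exponential growth.
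- For planar systems on symmetric graphs, we solve the quadratic co-design problem in closed form.
- We prove that co-design is strongly NP-hard if either planarity of the state space or symmetry of the graph is dropped.

We fix the setting in §2 and state the results in §3. Two examples appear in §4, and §5 concludes. All proofs are collected in §6.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\varrho$ for the spectral radius, $\operatorname{adj}$ for the adjugate, and $e_k$ for the standard basis vectors. For $P\succ0$, $\|A\|_P$ is the operator norm induced by $(\xi^\top P\xi)^{1/2}$. We set $\mathbb R_+=[0,\infty)$ and $F(y)=\max_k y_k$.

## 2 Preliminaries

We study the system
$$x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\mathbb N_0, \tag{1}$$
where $\sigma$ takes values in a finite set $\mathcal P$, each $A_i\in\mathbb R^{d\times d}$ is invertible, and $d\geq2$. Let $\Phi_\sigma(t)=A_{\sigma(t-1)}\cdots A_{\sigma(0)}$. We call $\sigma$ *stabilizing* if $\|\Phi_\sigma(t)\|$ tends to zero exponentially.

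### 2.1 Lyapunov-like functions

Choose $P_i\succ0$ for each $i\in\mathcal P$, and put $V_i(\xi)=\xi^\top P_i\xi$. The least constants satisfying $V_i(A_i\xi)\leq\lambda_iV_i(\xi)$ and $V_j(\xi)\leq\mu_{ij}V_i(\xi)$ for all $\xi$ are
$$\lambda_i=\|A_i\|_{P_i}^2,\qquad \mu_{ij}=\lambda_{\max}(P_jP_i^{-1});$$
see [8, Proposition 1].

In [8] the $P_i$ are chosen so that $\lambda_i<1$ for Schur stable subsystems and $\lambda_i=1$ for marginally stable ones. The stability argument does not need this restriction, and we allow all $P_i\succ0$. Theorems 1 and 3 hold under either convention. Theorem 2 optimizes over the larger class.

### 2.2 Switching signals and walks

The admissible switches form a digraph $G=(\mathcal P,E)$. We call $G$ *symmetric* if $(i,j)\in E$ implies $(j,i)\in E$. We call it *complete* if $E=\{(i,j):i\neq j\}$, so a complete graph has no loops. The *holding times* of a signal are the lengths of its maximal intervals of constancy.

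A closed walk $W$ with $|W|\geq1$ edges has *weight*
$$w(W)=\sum_{(i,j)\in W}(\ln\lambda_i+\ln\mu_{ij}),$$
where edges are counted with multiplicity. The walk is *contractive* if $w(W)<0$. This is the condition of [8, Theorem 2(a)] with its denominator cleared. A *cycle* is a closed walk without repeated vertices.

**Fact 1** (cf. [8, 9]). *Let $W$ be a closed walk.*

1. *Multiplying the $P_i$ by positive scalars leaves $w(W)$ unchanged.*
2. *The product of the matrices along $W$ has spectral radius at most $e^{w(W)/2}$. Hence repeating a contractive walk gives a stabilizing signal.*
3. *If $W$ is contractive, then some cycle made of edges of $W$ is contractive.*

The next observation explains the coincidence noted in §1.

**Proposition 1.** *For a closed walk $W$, let $L=\sum_{(i,j)\in W}\ln\mu_{ij}$ and $\bar L=\sum_{(i,j)\in W}\ln\mu_{ji}$. Then $L\geq0$ and $\bar L\leq(d-1)L$. In particular, $\bar L=L$ when $d=2$.*

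The case $d=2$ reflects the classical identification of planar positive definite forms of determinant one with the hyperbolic plane, under which $\ln\mu_{ij}$ is the distance.

## 3 Main Results

In our first result, a signal switches along edges of $G$ and may also hold each subsystem for up to $m$ steps. For $m=1$ this grants nothing beyond $G$.

**Theorem 1.** *Let $d\geq2$ and $m\geq1$ be integers.*

*(a) Suppose that $2m\geq d$ and that $G$ is symmetric. For every choice of the matrices $P_i$, every closed walk $W$ has an edge $(i,j)$ such that*
$$\frac1m\ln\bigl(\|A_i^m\|_{P_i}\|A_j^m\|_{P_i}\bigr)\leq\frac{w(W)}{|W|}. \tag{2}$$
*If $W$ is contractive, then the signal that alternates between $i$ and $j$, spending $m$ steps on each, is stabilizing.*

*(b) Suppose that $2m<d$. For every integer $K\geq2$ there are a finite family of invertible Schur stable $d\times d$ matrices and constants $a>0$, $\nu>1$ with the following properties:*

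- *for suitable $P_i$, the complete graph has a contractive cycle;*
- *every signal $\sigma$ that takes at most $K$ values and has holding times at most $m$ satisfies $\|\Phi_\sigma(t)\|\geq a\nu^t$ for all $t$.*

*(c) If $d\geq3$ and $m=1$, the family in (b) can be chosen with exactly $K+1$ members.*

**Remark 1.** Each side of (2) is a certified logarithmic growth rate per step of a quadratic function. So the pair does at least as well as $W$, and it uses the single function $V_i$. In (c) the opposite extreme occurs: under forced switching the family can be stabilized, but none of its proper subfamilies can.

**Remark 2.** On a symmetric graph, part (a) gives a test that involves no Lyapunov-like functions. Put $m=\lceil d/2\rceil$ and check whether $A_j^mA_i^m$ is Schur stable for some edge $(i,j)$. If so, we have a stabilizing signal. If not, no choice of the $P_i$ produces a contractive walk.

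We now let the Lyapunov-like functions vary. Define
$$\Gamma=\inf_{(P_i)}\ \inf_{W\text{ closed}}\frac{w(W)}{|W|}.$$

**Problem 1** (co-design [9, 7]). Given $G$ and invertible rational matrices $A_i$, decide whether some choice of the $P_i$ admits a contractive walk, that is, whether $\Gamma<0$.

For invertible real $2\times2$ matrices $A$ and $B$, put
$$\gamma(A,B)=\inf_{P\succ0}\|A\|_P\|B\|_P,\qquad \Delta(A,B)=\operatorname{tr}A\operatorname{tr}B-2\operatorname{tr}(AB).$$
Say that $A$ *dominates* $B$ if
$$\Delta(A,A)>0\quad\text{and}\quad|\Delta(A,B)\operatorname{tr}A|\leq\Delta(A,A)\,|\operatorname{tr}B|.$$
Since $\Delta(A,A)=4\det A-(\operatorname{tr}A)^2$, the first condition says that $A$ has nonreal eigenvalues.

**Theorem 2.** *Let $d=2$, and let $G$ be symmetric with at least one edge. Then*
$$\Gamma=\min_{(i,j)\in E}\ln\gamma(A_i,A_j). \tag{3}$$
*The symmetric function $\gamma$ is given as follows. If $A$ dominates $B$, then*
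$$\gamma(A,B)=\sqrt{\det A}\,\bigl(\sqrt b+\sqrt{b-\det B}\bigr),\qquad b=\frac14\Bigl((\operatorname{tr}B)^2+\frac{\Delta(A,B)^2}{\Delta(A,A)}\Bigr). \tag{4}$$
*If neither matrix dominates the other, then*
$$\gamma(A,B)=\max\{\varrho(A)\varrho(B),\ \varrho(AB),\ \varrho(A\operatorname{adj}B)\}. \tag{5}$$
*Consequently, Problem 1 is solvable in polynomial time in this case.*

Unless P = NP, the last assertion needs both hypotheses.

**Theorem 3.** *Problem 1 is strongly NP-hard in each of the following cases:*

*(a) $d=2$, the digraph $G$ is arbitrary, and each $A_i$ is one of three fixed nonnegative matrices;*

*(b) $d\geq3$ is fixed, $G$ is complete, and each $A_i$ is Schur stable and nonnegative, with one nonzero entry in every row and column.*

**Remark 3.** Theorem 3 concerns the existence of a certificate. A negative instance may still have a stabilizing signal. The hardness is not caused by the restriction to quadratic functions: the proofs evaluate the $V_i$ only on the coordinate axes, and negative instances remain negative for arbitrary positive definite $V_i$ that are homogeneous of a common positive degree.

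**Remark 4.** Problem 1 resembles the NP-hard shortest path problem in graphs of convex sets [13], in which a path and a point at each vertex are chosen together. There the graph and the sets are available to a reduction. In (b) the graph carries no information, and all costs must come from matrices of a fixed size.

## 4 Numerical Examples

**Example 1.** The family in [8, §4] is
$$A_1=\begin{pmatrix}0.4&0.8\\-0.7&0.6\end{pmatrix},\quad A_2=\begin{pmatrix}0.3&0.6\\0.1&0.4\end{pmatrix},\quad A_3=\begin{pmatrix}1&0\\0&0.5\end{pmatrix},$$
$$A_4=\begin{pmatrix}1.2&0.7\\1.6&0.1\end{pmatrix},\quad A_5=\begin{pmatrix}1&0.1\\0.1&1\end{pmatrix}.$$
Its graph is the complete graph with loops added at $3$, $4$ and $5$. The feasibility computation in [8] returns a circuit of length six with $e^{w(W)/|W|}\approx0.999$.

We have $\gamma(A_i,A_j)\geq\varrho(A_i)\varrho(A_j)>0.6$ on every edge except $\{1,2\}$ and $\{2,3\}$. Since $\Delta(A_1,A_1)=2.2$ and $\Delta(A_1,A_2)=0.66$, the matrix $A_1$ dominates $A_2$. Formulas (4) and (5) give
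$$\gamma(A_1,A_2)=\sqrt{0.8}\,(\sqrt{0.172}+\sqrt{0.112})\approx0.670,$$
$$\gamma(A_2,A_3)=\max\{0.6,\ 0.430\ldots,\ 0.488\ldots\}=0.6.$$
Thus $e^\Gamma=0.6$. The optimum is attained by alternating between subsystems $2$ and $3$, with the common function $\xi_1^2+6\xi_2^2$.

**Example 2.** Let $d=3$ and $A_i=\frac12D_i^{-1}RD_i$, where
$$R=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},\quad D_1=I,\quad D_2=\operatorname{diag}(\tfrac17,1,1),\quad D_3=\operatorname{diag}(\tfrac17,\tfrac17,1).$$
With $P_i=D_i^2$ we get $\lambda_i=1/4$, $\mu_{12}=\mu_{23}=1$ and $\mu_{31}=49$. The cycle $1\to2\to3\to1$ has weight $\ln(49/64)<0$.

For $i\neq j$, however, $4A_iA_j$ is a product of two reflections and has trace $53/7$. Its eigenvalues are $1,\tau,1/\tau$ with $\tau+1/\tau=46/7$, so $\varrho(A_iA_j)\approx1.60$. No pair stabilizes the system by alternating at every step.

## 5 Conclusion

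On a symmetric graph with a contractive walk, the worst-case number of subsystems needed for stabilization drops from unbounded to two when the permitted holding time reaches $d/2$. In the plane no holding is needed, and quadratic co-design on symmetric graphs has an explicit solution. On general digraphs, or in higher dimensions, it is NP-hard.

Proposition 1 uses the quadratic form of the Lyapunov-like functions. We do not know whether Theorem 1(a) has an analogue, with a holding time depending only on $d$, for walks that are contractive with respect to arbitrary norms.

## 6 Proofs

### 6.1 Proofs of Fact 1 and Proposition 1

*Proof of Fact 1.* Rescaling leaves each $\lambda_i$ unchanged, and the changes in the $\ln\mu_{ij}$ telescope. Next, $V_j(A_i\xi)\leq\mu_{ij}\lambda_iV_i(\xi)$ on each edge. So the product along $W$ has norm at most $e^{w(W)/2}$ in the norm of the initial vertex. Finally, the edges of $W$ can be partitioned into cycles, and weights add. ∎

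*Proof of Proposition 1.* Rescale so that $\det P_i=1$ for all $i$. This changes neither $L$ nor $\bar L$. The eigenvalues of $P_jP_i^{-1}$ are then positive with product one. The largest is $\mu_{ij}$ and the smallest is $1/\mu_{ji}$. Hence $\mu_{ij}\geq1$ and $\mu_{ji}\leq\mu_{ij}^{d-1}$, with equality in the latter if $d=2$. Take logarithms and sum. ∎

### 6.2 Proof of Theorem 1

*Proof of (a).* We have $V_i(A_j^m\xi)\leq\mu_{ji}\lambda_j^mV_j(\xi)\leq\mu_{ji}\lambda_j^m\mu_{ij}V_i(\xi)$. Therefore
$$\|A_i^m\|_{P_i}^2\|A_j^m\|_{P_i}^2\leq\mu_{ij}\mu_{ji}\lambda_i^m\lambda_j^m.$$
Put $S=\sum_{(i,j)\in W}\ln\lambda_i=\sum_{(i,j)\in W}\ln\lambda_j$. By Proposition 1,
$$\sum_{(i,j)\in W}2\ln\bigl(\|A_i^m\|_{P_i}\|A_j^m\|_{P_i}\bigr)\leq L+\bar L+2mS\leq dL+2mS\leq2m\,w(W).$$
Some term is at most the average, which is (2). If $w(W)<0$, then $A_j^mA_i^m$ is Schur stable. Both switches are admissible because $G$ is symmetric. ∎

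For (b) and (c) we first reduce to a question about points. Given $c^i\in\mathbb R^d$ and $r_i>0$ for $i\in\mathcal P$, and a cycle $C$ of the complete graph, write
$$\ell(C)=\sum_{(i,j)\in C}F(c^j-c^i),\qquad r(C)=\sum_{i\in C}r_i.$$
The next lemma uses an invariant cone argument of the kind familiar from dominated splittings [2].

**Lemma 1.** *Suppose that $\ell(C_0)<r(C_0)$ for some cycle $C_0$, and that $\ell(C)>m\,r(C)$ for every cycle $C$ with at most $K$ vertices. Then some family indexed by $\mathcal P$ has the properties in Theorem 1(b).*

*Proof.* The hypotheses are finitely many strict inequalities. We may therefore perturb the points so that $c^j-c^i$ has a unique largest coordinate whenever $i\neq j$. Fix $\varepsilon>0$ such that $\ell(C)-m\,r(C)\geq\varepsilon|C|$ whenever $|C|\leq K$.

Choose an orthogonal $R$ such that $R,R^2,\ldots,R^m$ have no zero entries. For instance, take $R=e^{\tau Z}$, where $Z$ is skew-symmetric with nonzero off-diagonal entries and $\tau>0$ is small. Let $2\kappa$ be the least modulus of an entry of these powers. For $\theta>0$, set
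$$D_i=\operatorname{diag}(e^{\theta c^i_1},\ldots,e^{\theta c^i_d}),\qquad A_i=e^{-\theta r_i}D_i^{-1}RD_i.$$
These matrices are invertible and Schur stable. With $P_i=D_i^2$ we have $\ln\lambda_i=-2\theta r_i$ and $\ln\mu_{ij}=2\theta F(c^j-c^i)$. Thus $C_0$ is contractive.

For $i\ne j$ and $1\leq h\leq m$, write
$$D_jA_i^hD_i^{-1}=e^{\theta(F(c^j-c^i)-hr_i)}E_{ij}R^h.$$
The matrix $E_{ij}$ is diagonal and has one entry equal to $1$, in position $l$ say. For large $\theta$, its other entries are at most $\kappa^2/2$.

Suppose that $\|x-x_ke_k\|\leq\kappa|x_k|$ for some $k$. Then every coordinate of $R^hx$ has modulus at least $\kappa|x_k|$, and $\|R^hx\|\leq2|x_k|$. Hence $x'=E_{ij}R^hx$ satisfies
$$|x'_l|\geq\kappa|x_k|,\qquad\|x'-x'_le_l\|\leq\kappa^2|x_k|\leq\kappa|x'_l|.$$
This estimate can be iterated, starting from $x=e_1$. If a signal visits $i_0,i_1,\ldots$ with holding times $h_0,h_1,\ldots\leq m$, we obtain
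$$\|D_{i_n}A_{i_{n-1}}^{h_{n-1}}\cdots A_{i_0}^{h_0}D_{i_0}^{-1}\|\geq\kappa^n\exp\Bigl(\theta\sum_{q=0}^{n-1}\bigl(F(c^{i_{q+1}}-c^{i_q})-mr_{i_q}\bigr)\Bigr).$$

Suppose that the signal takes at most $K$ values. Then the walk $i_0,\ldots,i_n$ splits into cycles of length at most $K$ and a path with fewer than $K$ edges. The sum is therefore at least $\varepsilon n$ minus a constant independent of the signal. Choose $\theta$ so large that also $\kappa e^{\theta\varepsilon}>1$. This gives uniform exponential growth at the switching instants. It extends to all times because holding times are at most $m$ and the $A_i$ are invertible. ∎

Put $\operatorname{osc}(y)=\max_k y_k-\min_k y_k=F(y)+F(-y)$. Subadditivity of $F$ gives
$$\ell(C)\geq\operatorname{osc}(c^j-c^i)\quad\text{for all }i,j\in C. \tag{6}$$

*Proof of (b).* Here $d\geq3$. Give all the $r_i$ a common value $r$ with $1/d<r<1/(2m)$. For a large integer $n$, take the points
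$$c^{k,t}=-n(e_1+\cdots+e_{k-1})-te_k,$$
indexed by integers $1\leq k\leq d$ and $K\leq t\leq n-K$. Let $C_0$ visit them in lexicographic order. No coordinate increases except on the closing edge, so $\ell(C_0)\leq n$. On the other hand, $r(C_0)=rd(n-2K+1)>n$ for large $n$.

For $k<l$, the $l$-th coordinate of $c^{k,t}-c^{l,t'}$ is $t'\in[K,n-K]$. Every coordinate other than the $k$-th and the $l$-th equals $0$ or $n$, and such a coordinate exists because $d\geq3$. So this difference has oscillation at least $K$. Also, $\operatorname{osc}(c^{k,t}-c^{k,t'})=|t-t'|$.

Among any $q$ of the points, $2\leq q\leq K$, there are therefore two whose difference has oscillation at least $q-1$. By (6), a cycle through these $q$ points has $\ell(C)\geq q-1\geq q/2>mrq$. Lemma 1 applies. ∎

*Proof of (c).* Let $n=K-1$. Take $c^t=-te_1$ with $r_t=1/3$ for $t=0,\ldots,n$, and $c^*=-ne_1-ne_2$ with $r_*=(4n-1)/6$. The cycle $0,1,\ldots,n,*$ has $\ell\leq n$ and $r=n+1/6$.

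Since $d\geq3$, we have $\operatorname{osc}(c^t-c^*)=n$. A cycle that contains $*$ and omits some point thus has $\ell\geq n>n-1/6\geq r$. A cycle through $q\geq2$ points that omits $*$ has $\ell\geq q-1>q/3=r$. Lemma 1 applies again. ∎

### 6.3 Proof of Theorem 2

Theorem 1(a) with $m=1$ gives the inequality $\geq$ in (3). The walk $i,j,i$ with $P_i=P_j$ gives the reverse inequality. It remains to compute $\gamma$.

Let $M$ denote the right-hand side of (5). Adjugation commutes with similarity, and it preserves the singular values of a $2\times2$ matrix. Thus $\|\operatorname{adj}B\|_P=\|B\|_P$, and $\gamma(A,B)\geq M$ in all cases.

**Step 1: existence of a minimizer.** Suppose that $A$ and $B$ share a real eigenvector. Then their eigenvalues are real, so neither dominates. Triangularizing both and scaling down the off-diagonal entries gives $\gamma\leq\varrho(A)\varrho(B)$, and (5) follows.

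Otherwise, take a minimizing sequence of matrices of trace one that converges to some $P\succeq0$. The two norms are bounded below by $\varrho(A)>0$ and $\varrho(B)>0$, so both are bounded above along the sequence. Hence $A^\top PA\preceq cP$ and $B^\top PB\preceq cP$ for some $c$. The proper subspace $\ker P$ is then invariant under both matrices, so it is zero. The infimum is attained at $P$.

**Step 2: the optimality condition.** Fix $P$, and choose coordinates in which $P=I$. Every positive definite matrix is a multiple of $e^{2X}$ with $X$ symmetric and traceless. The function
$$t\mapsto\ln\|A\|_{e^{2tX}}=\ln\|e^{tX}Ae^{-tX}\|$$
is convex by Hadamard's three lines theorem, because $e^{\mathrm{i}sX}$ is unitary for real $s$; compare [14]. By Danskin's formula for the derivative of a maximum, its right derivative at zero is the maximum of $u^\top Xu-v^\top Xv$ over unit vectors satisfying $Av=\|A\|u$.

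Identify $\mathbb R^2$ with $\mathbb C$. The traceless quadratic forms are $v\mapsto\operatorname{Re}(\bar\zeta v^2)$ with $\zeta\in\mathbb C$. By separation, $P$ is a minimizer if and only if
$$0\in\operatorname{conv}S_A+\operatorname{conv}S_B,\qquad S_A=\{u^2-v^2:|u|=|v|=1,\ Av=\|A\|u\}. \tag{7}$$

Write $Az=\alpha z+\alpha'\bar z$ and $Bz=\beta z+\beta'\bar z$. Then
$$\|A\|=|\alpha|+|\alpha'|,\qquad\det A=|\alpha|^2-|\alpha'|^2,\qquad\operatorname{tr}A=2\operatorname{Re}\alpha.$$
There are three possibilities for $S_A$, and likewise for $S_B$.

- If $\alpha\alpha'\neq0$, then $v$ is unique up to sign and $u=\alpha v/|\alpha|$. So $S_A$ is a single point of modulus $2|\sin\arg\alpha|$.
- If $\alpha=0$, then $u=\omega\bar v$ with $\omega=\alpha'/|\alpha'|$, and $u^2-v^2=-2\mathrm i\omega\operatorname{Im}(\bar\omega v^2)$. So $S_A$ is a segment through zero.
- If $\alpha'=0$, then $S_A$ is the circle about zero of radius $2|\sin\arg\alpha|$.

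Thus $S_A$ is convex unless $\alpha'=0$ and $\alpha\notin\mathbb R$. In that exceptional case,
$$\Delta(A,A)=4(\operatorname{Im}\alpha)^2,\qquad\Delta(A,B)=4\operatorname{Im}\alpha\operatorname{Im}\beta,\qquad b=|\beta|^2,$$
and $A$ dominates $B$ exactly when
$$\beta=0\quad\text{or}\quad|\sin\arg\beta|\leq|\sin\arg\alpha|. \tag{8}$$

**Step 3: $A$ dominates $B$.** Since $A$ has nonreal eigenvalues, we can choose $P$ so that $\alpha'=0$ and $\alpha\notin\mathbb R$. By (8), $S_B$ meets the disc $\operatorname{conv}S_A=-\operatorname{conv}S_A$. So (7) holds and $\gamma=|\alpha|(|\beta|+|\beta'|)$. This is (4).

**Step 4: neither dominates.** By Step 1 we may work at a minimizer. Suppose first that $S_A$ is not convex. Then (8) fails. If $\beta'\neq0$, then $S_B$ is a point outside the disc $\operatorname{conv}S_A$, contradicting (7). So $\beta'=0$ and $\gamma=|\alpha||\beta|=\varrho(A)\varrho(B)\leq M$. The same argument applies if $S_B$ is not convex.

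If both sets are convex, (7) provides unit vectors with
$$Av=\|A\|u,\qquad B\tilde v=\|B\|\tilde u,\qquad u^2-v^2+\tilde u^2-\tilde v^2=0.$$
Four unit complex numbers with sum zero split into two opposite pairs, because a pair with nonzero sum is determined by that sum. Let $J$ be the rotation through a right angle. The three possible splittings are as follows.

- $u=\pm v$ and $\tilde u=\pm\tilde v$. Then $\gamma=\varrho(A)\varrho(B)$.
- $u=\pm\tilde v$ and $\tilde u=\pm v$. Then $BAv=\pm\gamma v$.
- $\tilde u=\pm Ju$ and $\tilde v=\pm Jv$. Since $\operatorname{adj}B=J^{-1}B^\top J$ and $B^\top\tilde u=\|B\|\tilde v$, we get $(\operatorname{adj}B)Av=\pm\gamma v$.

In each case $\gamma\leq M$, which proves (5).

Finally, (4) and (5) involve a bounded number of arithmetic operations and square roots. For rational data they can be compared with $1$ exactly in polynomial time. ∎

### 6.4 Proof of Theorem 3(a)

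The following problem is NP-complete [3]: given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. We may delete all edges entering $s_1,s_2$ and all edges leaving $t_1,t_2$. Form $G$ by adding the edges $(t_1,s_2)$ and $(t_2,s_1)$. The two paths exist exactly when some cycle contains both new edges. Put
$$A_{s_1}=A_{t_1}=\frac34\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_{s_2}=A_{t_2}=\frac34\begin{pmatrix}0&2\\1/2&0\end{pmatrix},$$
and $A_i=I$ at all other vertices.

If the paths exist, take $P_i=I$ on the first and $P_i=\operatorname{diag}(1,4)$ on the second. The resulting cycle has weight $\ln(4\cdot(9/16)^4)<0$.

If they do not exist, every cycle contains at most one new edge. A cycle with no new edge avoids the four terminals, and its matrix product is $I$. A cycle with one new edge contains exactly the two terminals on that edge, and its product is diagonal with spectral radius $9/8$. By Fact 1, no closed walk is contractive for any choice of the $P_i$. ∎

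### 6.5 Proof of Theorem 3(b)

We take $d=3$ until the last paragraph. Each subsystem will correspond to a hexagon in a plane. The hexagons will form a packing, and cycles of nearly zero weight will have to follow its contacts.

**Step 1: two inequalities.** Let $H=\{y\in\mathbb R^3:y_1+y_2+y_3=0\}$. Distances in $H$ refer to the norm $|y|=\max_k|y_k|$, whose balls are hexagons. Coordinate indices are taken modulo $3$. For a sign $s=\pm1$, define
$$b_k^s=e_{k-s}-e_k,\qquad u_k=b_k^++b_k^-=(1,1,1)^\top-3e_k,\qquad p_s(y)=\max_k(y_{k+s}-y_k).$$
We call $\mathbb R_+b_k^s$ a *ray of sign $s$*. Negation reverses the sign, since $-b_k^s=b_{k-s}^{-s}$.

Let $\mathcal K_k$ be the cone spanned by $b_k^+$ and $b_k^-$. Equivalently, $\mathcal K_k=\{y\in H:|y|=-y_k\}$. The six cones $\pm\mathcal K_k$ tile $H$, and each is bounded by one ray of each sign. Of the vectors $u_1,u_2,u_3$, the cone $\mathcal K_k$ contains only $u_k$, and $-\mathcal K_k$ contains none.

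**Lemma 2.** *For $y\in H$ we have $F(y)\geq|y|/2$, with equality exactly on the rays $\mathbb R_+u_k$. We also have $p_s(y)\geq|y|$, with equality exactly on the rays of sign $s$.*

*Proof.* The first claim follows from $y_k\leq F(y)$ and $-y_k=y_{k+1}+y_{k+2}\leq2F(y)$. For the second, put $q_k=y_{k+s}-y_k$. Then
$$3y_k=2q_{k-s}+q_{k+s},\qquad-3y_k=2q_k+q_{k+s}.$$
So $|y|\leq\max_kq_k$, with equality exactly when at least two of the $q_k$ attain the maximum. That happens precisely when $y$ is a nonnegative multiple of some $b_k^s$. ∎

**Step 2: sites and their matrices.** A *site* $i$ consists of a centre $c^i\in H$, a radius $r_i>0$ and a sign $s_i$. Given $\theta>0$, its matrix is defined by
$$A_ie_k=\exp\bigl(\theta(c^i_k-c^i_{k+s_i}-r_i)\bigr)\,e_{k+s_i}. \tag{9}$$
Thus $A_i^3=e^{-3\theta r_i}I$. For a cycle $C$ of the complete graph on the sites and points $y^i\in H$, put $\xi^i=y^i-c^i$ and
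$$h(C,y)=\sum_{i\in C}\bigl(p_{s_i}(\xi^i)-r_i\bigr)+\sum_{(i,j)\in C}F(y^j-y^i).$$
Any $P_i$ can be rescaled so that $V_i(e_k)=e^{2\theta y^i_k}$ with $y^i\in H$. Testing the inequalities that define $\lambda_i$ and $\mu_{ij}$ on $e_1,e_2,e_3$ gives
$$w(C)\geq2\theta\,h(C,y),\quad\text{with equality if all the }P_i\text{ are diagonal}. \tag{10}$$

We can write $h(C,y)=\sum_{(i,j)\in C}g_{ij}$, where
$$g_{ij}=\tfrac12p_{s_i}(\xi^i)+F(y^j-y^i)+\tfrac12p_{s_j}(\xi^j)-\tfrac12(r_i+r_j).$$
Apply Lemma 2 and the triangle inequality to the decomposition
$$c^j-c^i=\xi^i+(y^j-y^i)+(-\xi^j). \tag{11}$$
This gives
$$g_{ij}\geq\tfrac12\bigl(|c^j-c^i|-r_i-r_j\bigr). \tag{12}$$

Say that $i$ and $j$ *touch* if $|c^j-c^i|=r_i+r_j$. Suppose that they touch, that $g_{ij}=0$, and that $\mathcal K$ is one of the six cones and contains $c^j-c^i$. Then:

> **(E)** The three summands in (11) lie in $\mathcal K$. Moreover, $\xi^i$ lies on a ray of sign $s_i$, $-\xi^j$ lies on a ray of sign $-s_j$, and $y^j-y^i$ lies on some ray $\mathbb R_+u_l$.

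Indeed, equality must hold in Lemma 2 and in the triangle inequality. The linear functional that equals the norm on $\mathcal K$ is strictly smaller than the norm outside $\mathcal K$, so each summand lies in $\mathcal K$. In particular, (E) forces $y^j=y^i$ when $\mathcal K=-\mathcal K_k$.

**Step 3: packings from lattice digraphs.** Let $\Lambda=\mathbb Zu_1+\mathbb Zu_2$. The coordinates of a vector in $\Lambda$ are congruent to one another modulo $3$. It follows that its shortest nonzero vectors are the $\pm u_k$, of norm $2$. The *lattice digraph* has vertex set $4\Lambda$ and arcs $z\to z+4u_k$. It is an orientation of the triangular lattice.

A *junction* with centre $c$ and sign $s$ is a triple of lattice vertices $z_k=c+4b_k^s$, $k=1,2,3$, called its *corners*. The corners form a lattice triangle of side $8$. A *layout* is a finite subgraph $\mathcal D$ of the lattice digraph, together with a finite set of junctions, such that:

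- **(L1)** Centres of distinct junctions are more than $20$ apart.
- **(L2)** If a corner $z_k$ belongs to $\mathcal D$, then it has exactly two incident arcs in $\mathcal D$. One enters in direction $u_{k-s}$ and the other leaves in direction $u_k$.
- **(L3)** The only vertices and arc midpoints of $\mathcal D$ within distance $10$ of a junction's centre are its corners and the midpoints of their arcs.

We associate the following sites with a layout.

| Object | Centre | Radius |
|---|---|---|
| arc of $\mathcal D$ | its midpoint | $1$ |
| vertex of $\mathcal D$ other than a corner | the vertex | $3$ |
| junction | its centre | $7$ |

A junction keeps its sign, and the arcs at its corners receive the opposite sign. This is consistent, since by (L1) and (L2) no arc joins two corners. All other signs are $+1$. By the site of a corner we mean the site of its junction.

Let the arc $j$ have direction $u_k$, and let $i$ and $i'$ be the sites of its tail and head. By (L2),
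$$c^j-c^i=2u_k+4\epsilon_i\,b_k^{s_i},\qquad c^{i'}-c^j=2u_k+4\epsilon_{i'}\,b_k^{-s_{i'}}, \tag{13}$$
where $\epsilon$ equals $1$ for a junction and $0$ otherwise. Both vectors are interior to $\mathcal K_k$, and $j$ touches both $i$ and $i'$.

For every other pair of sites, the distance exceeds the sum of the radii. For pairs involving a junction this follows from (L1) and (L3). Two vertices are at least $8$ apart. Two midpoints are distinct points of $2\Lambda$, so they are at least $4$ apart. A vertex and a midpoint are at least $4$ apart, with equality only when they are incident. All these distances are integers, so (12) gives
$$g_{ij}\geq0\ \text{ always},\qquad g_{ij}\geq\tfrac12\ \text{ unless }i\text{ and }j\text{ touch}. \tag{14}$$

Call a directed cycle of $\mathcal D$ *legal* if it contains at most one corner of each junction. Listing the sites of its vertices and arcs in order gives a cycle of sites, which we also call legal.

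**Lemma 3.** *There is a rational constant $\delta\in(0,1/2]$ such that the following hold for every layout.*

1. *$h(C,y)\geq0$ for all $C$ and $y$.*
2. *If $C$ is legal, then $h(C,y)=0$ for some $y$.*
3. *If $C$ contains a junction and $h(C,y)<\delta$ for some $y$, then $C$ is legal.*

*Proof.* The first claim follows from (14). For the second, place each $y^i$ at the corresponding vertex, corner or midpoint of the cycle in $\mathcal D$. Each $g_{ij}$ then equals either $2-\frac12(3+1)$ or $2+2-\frac12(7+1)$, and both are zero.

For the third claim, (14) shows that consecutive sites of $C$ touch. We first find the zeros of the relevant local sums.

Suppose that $|C|=2$. Then $C$ consists of a junction and an arc, which have opposite signs. Name them $i$ and $j$ in the order for which $c^j-c^i$ is interior to some $-\mathcal K_k$. If $g_{ij}=0$, then (E) gives $y^j=y^i$ and puts $\xi^i$ and $-\xi^j$ on the same boundary ray of that cone. This contradicts (11). Hence $g_{ij}+g_{ji}$ has no zero.

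Suppose that $|C|\geq3$. Then arc sites alternate with other sites along $C$, and the two neighbours of an arc are the sites of its two ends. Let $i,j,i'$ be consecutive, with $j$ an arc of direction $u_k$, and put $g=g_{ij}+g_{ji'}$. The vectors $c^j-c^i$ and $c^{i'}-c^j$ are interior to the same cone $\mathcal K$. This cone is $\mathcal K_k$ if $C$ traverses the arc forwards, and $-\mathcal K_k$ otherwise. At a zero of $g$, (E) puts both $-\xi^j$ and $\xi^j$ in $\mathcal K$, so $\xi^j=0$.

- In the backward case we also have $y^j=y^i$. Then $\xi^i=c^j-c^i$ lies both in the interior of $\mathcal K$ and on its boundary. So $g$ has no zero.
- In the forward case, (11) expresses $c^j-c^i$ in the basis $b_k^{s_i},u_k$. Comparing with (13) gives $y^j-y^i=2u_k$. In the same way, $y^{i'}-y^j=2u_k$. So the only zero of $g$ places $y^i,y^j,y^{i'}$ at the tail, midpoint and head of the arc.

These local sums are continuous and nonnegative. They tend to infinity with their arguments, because $p_s(\xi)\geq|\xi|$. Up to translation, only finitely many of them occur over all layouts. By compactness there is an absolute rational $\delta\in(0,1/2]$ such that the sums without a zero are at least $\delta$, while the others are less than $\delta$ only when each argument is within distance $1$ of its value at the zero.

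Now let $h(C,y)<\delta$. Every local sum is then less than $\delta$. So $|C|\geq3$, and every arc is traversed forwards. At a junction $i$, the point $y^i$ is within distance $1$ of both the head of the preceding arc and the tail of the following arc. Distinct corners are $8$ apart, so these two corners coincide. Hence the arcs of $C$ form a directed cycle of $\mathcal D$. This cycle is legal because $C$ visits each site at most once. ∎

**Step 4: a layout for a formula.** We use planar monotone rectilinear 3-SAT, which is NP-complete [1]. An instance is a formula with at most three literals per clause, given with a crossing-free drawing of the following kind. The variables are disjoint segments on a horizontal axis. Each clause is a horizontal segment joined to its variables by vertical legs. Clauses above the axis have only positive literals, and clauses below it have only negative literals.

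Let there be $n$ variables and $M\geq1$ clauses. We build a plane digraph, using the detours of the textbook reduction from satisfiability to directed Hamiltonicity.

- Place vertices $v_0,\ldots,v_n$ on the axis, separating the variables. Join $v_{q-1}$ to $v_q$ by an upper and a lower directed path, representing the values true and false of the $q$-th variable.
- Add a return arc from $v_n$ to $v_0$ around the outside of the drawing.
- For each leg, reserve an internal arc $z\to z'$ of the adjacent path, using disjoint arcs for distinct legs. Keep this arc, and add a detour from $z$ to $z'$ that runs alongside the leg and the clause segment and passes through a vertex representing the clause.

Around a clause vertex, the arcs form at most three consecutive pairs (entering, leaving), one pair for each detour. All the pairs have the same rotational order.

We turn this drawing into a layout. It can be placed on a grid of polynomial size, with only finitely many different pictures occurring in the grid cells. Identify its plane with $H$ and magnify by a large constant. Put each clause vertex at the centre of a junction, and every other vertex at a lattice vertex.

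The six lattice rays at a lattice vertex are alternately entering and leaving. They can therefore accommodate the cyclic order at any non-clause vertex, which has at most two entering arcs, consecutive in that order, and at most two leaving arcs. At a junction, the six rays that prolong the arcs in (L2) form three consecutive pairs (entering, leaving). Their rotational order is clockwise for one sign and counterclockwise for the other. Choose the sign that matches the clause, and assign a separate corner to each detour.

Redraw the arcs in a disc of constant radius around each vertex, so that they begin and end with long pieces of their assigned rays. There are finitely many local pictures, so a constant magnification leaves the remaining middle parts at distance at least $100$ from all vertices and all other arcs. Each middle part can be followed, within distance $30$, by a directed lattice walk. To obtain it, follow nearby lattice edges, and replace each backward step $-4u_k$ by the two steps $4u_{k+1}$ and $4u_{k+2}$. Erasing loops gives internally disjoint directed paths. This produces, in polynomial time, a layout with polynomially bounded coordinates.

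Without the return path, $\mathcal D$ is acyclic. Every directed cycle therefore uses the whole return path, one of the two paths of each variable, and some of the detours attached to the chosen paths. All such choices are possible. Consequently, *the formula is satisfiable if and only if some legal cycle meets all $M$ junctions.*

**Step 5: the reduction.** Let $\eta=\delta/M$, and fix an arc $j_0$ on the return path. Increase the radius of each junction by $\eta$, and decrease the radius of $j_0$ by $(M-\frac12)\eta$. All radii remain at least $1/2$. If $C$ contains $n_C$ junctions, the function $h$ becomes
$$h'(C,y)=h(C,y)-\eta\,n_C+(M-\tfrac12)\,\eta\,\mathbf 1_{\{j_0\in C\}}.$$

If the formula is satisfiable, Lemma 3 gives $C$ and $y$ with $h'(C,y)=-\eta/2$. Conversely, suppose that $h'(C,y)<0$. Since $h\geq0$, we have $n_C\geq1$, and also $h(C,y)<M\eta=\delta$. By Lemma 3, $C$ is legal, and so it contains $j_0$. Then $n_C>M-\frac12$, and the formula is satisfiable. By (10) and Fact 1, the matrices (9) with the new radii admit a contractive walk, for some choice of the $P_i$, exactly when the formula is satisfiable.

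It remains to make the data rational. Let $N$ be the number of sites. Choose $\theta$ to be the reciprocal of a polynomially bounded integer, small enough that all nonzero entries in (9) lie in $[1/2,2]$. Round each nonzero entry upwards, by a factor of at most $e^{\theta\eta/(4N)}$, to a rational number with polynomially bounded numerator and denominator.

The matrices remain Schur stable, because the radii are at least $1/2$. The inequality in (10) remains valid, because entries have only increased. In a satisfiable instance, the diagonal certificate had weight $-\theta\eta$, and rounding adds at most $\theta\eta/2$. The equivalence is therefore preserved, which proves strong NP-hardness for $d=3$.

For $d>3$, replace $A_i$ by $A_i\oplus\frac14I_{d-3}$. The inequality in (10) used only $e_1,e_2,e_3$, so negative instances remain negative. In a positive instance, replace the diagonal matrices $P_i$ by $P_i\oplus I_{d-3}$. No weight changes, since already $\lambda_i\geq1/4$ and $\mu_{ij}=e^{2\theta F(y^j-y^i)}\geq1$. All numbers in the instance remain polynomially bounded, as strong NP-hardness requires [4]. ∎
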